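\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\generr}{\mathrm{GenErr}}
\newcommand{\loss}{\mathrm{Err}}
\newcommand{\fail}{\mathrm{Fail}}
\newcommand{\bs}{\backslash}

\title{The Optimal Benchmark for Agnostic Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In agnostic language generation, an algorithm sees i.i.d.\ strings from an arbitrary distribution and must output a new string from its support. H{\o}gsgaard and Pabbaraju left open what such an algorithm can compete with when every reference language or model is imperfect. We answer this with an explicit benchmark. For uniform distributions on finite languages, it equals one minus precision times recall. A single algorithm competes with this benchmark, with leading constant one, for every countable reference collection and every data distribution. Among benchmarks determined by the law of the likelihood ratio, it cannot be lowered at any pair of distributions. The excess error is governed by the sample size times the missing mass, and we prove matching lower bounds for it.
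\end{abstract}

\section{Introduction}
\label{sec:intro}

A language generator is given valid strings and is asked for another one. Recovering the whole language from such positive examples is usually impossible \citep{gold,angluin}. Producing new strings, however, is possible whenever the language belongs to a known countable collection \citep{km}, and with i.i.d.\ examples the error then falls exponentially fast \citep{kmv}. Work on noisy inputs \citep{rr,mvyz,kpr} allows some examples to be invalid, but still takes validity to be defined by a member of the collection.

\citet{hp} removed this assumption. In their model, $\cD$ is any distribution on a countable universe $U=\{u_1,u_2,\dots\}$, the input is $S\sim\cD^n$, and a randomized algorithm $\cA$ has error
\[
\generr(\cA,\cD,n):=\PP\big[\cA(S)\notin\supp(\cD)\setminus S\big].
\]
They show that no algorithm makes this small for all $\cD$. Their positive result, like its private version \citep{lhjg}, needs a reference language that lies entirely inside $\supp(\cD)$, and it needs a further condition for infinite collections. It gives no guarantee once each reference contains one invalid string.

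An agnostic theory normally provides an \emph{oracle inequality}: whatever the distribution, the error is at most the score of the best reference plus a small term. H{\o}gsgaard and Pabbaraju obtain one for identification, with the score $\loss_\cD(L)=\cD(U\setminus L)$. For generation they leave open what the score should be. Their Appendix~C suggests using reference \emph{distributions}, conditioned on producing an unseen string and scored by their hallucination rates. They observe that this comparison moves with the sample, and they prove no guarantee for it.

Other work covers parts of the question. \citet{lrt} study an online game in which, for every reference language, the generator should leave that language about as rarely as the data does. This certifies validity, on average over time, when some reference is entirely valid. \citet{hkkt} control invalid mass using validity queries, and \citet{rc} dispense with queries when the model class contains $\cD$. For a misspecified finite class at total variation distance $\alpha$ from $\cD$, the estimator of \citet{bkm} has invalid mass at most $2\alpha+o(1)$. That guarantee says nothing about novelty, and it is empty for $\alpha\ge1/2$.

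In this work we determine the optimal score, and the rate at which one can compete with it.

\subsection{The benchmark}

For distributions $P,Q$ on $U$ and $\theta\in[0,\infty]$, with $\infty\cdot0=0$, define
\begin{equation}
\label{eq:B}
B_\theta(P,Q):=\theta\,Q\big(U\setminus\supp(P)\big)+\sum_{x\in U}\Big(\sqrt{P(x)}-\sqrt{\theta Q(x)}\Big)_+^2,
\qquad
B(P,Q):=\min_{\theta\in[0,\infty]}B_\theta(P,Q).
\end{equation}
Here $P$ is the data and $Q$ is the reference. After scaling the reference by $\theta$, we charge it for its invalid mass and for the part of the data that it fails to cover. The minimum exists: it is at $\theta=\infty$ if $Q$ has no invalid mass, and otherwise $B_\theta$ is continuous and tends to infinity. Since $B_0=1$, we have $B\in[0,1]$. Three cases help to read the formula.

\begin{itemize}
\item \emph{Valid references.} If $\supp(Q)=L\subseteq\supp(P)$, then $B(P,Q)=\loss_P(L)$, whatever the weights of $Q$. So $B$ extends the identification score.

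\item \emph{Finite languages.} Let $P$ and $Q$ be uniform on $K$ and $L$. Let $p=|K\cap L|/|L|$ and $r=|K\cap L|/|K|$ be the precision and recall of $L$. Then $B_\theta=1+\theta-2\sqrt{\theta pr}$ while $\theta p\le r$, and it is nondecreasing afterwards. Hence
\[
B(P,Q)=1-pr.
\]

\item \emph{Nearby references.} Let $\rho=\sum_x\sqrt{P(x)Q(x)}$. We have $B_\theta\le\sum_x(\sqrt{P(x)}-\sqrt{\theta Q(x)})^2=1+\theta-2\rho\sqrt\theta$, so $B\le1-\rho^2$. At total variation distance $\alpha$ we have $\rho\ge1-\alpha$, and so $B\le2\alpha-\alpha^2$.
\end{itemize}

Fix a countable collection $\cQ=\{Q_1,Q_2,\dots\}$ of distributions. A language can be entered as any distribution whose support it is. Following \citet{hp}, write $Q\bs S$ for $Q$ conditioned on $U\setminus S$. Let
\[
M:=\cD(U\setminus S),\qquad m:=nM .
\]
Thus $M$ is the missing mass, and $m$ is the quantity that \citet{good} estimates by the number of strings seen exactly once. It is close to $n$ if strings rarely repeat, and of order $n^{1/s}$ under a Zipf law with exponent $s>1$.

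\begin{theorem}[Informal, see Theorem~\ref{thm:oracle}]
\label{thm:inf-oracle}
For every countable $\cQ$ there is an algorithm such that, for every $\cD$ and $n$, with high probability over $S$, the output is invalid or already seen with probability at most
\[
\inf_i\left\{B_i+\widetilde O\left(\sqrt{\frac{B_i\log(2i)}{m}}+\frac{\log(2i)}{m}\right)\right\},
\qquad B_i=B(\cD\bs S,Q_i\bs S).
\]
\end{theorem}

No assumption links $\cD$ to the collection. The benchmark concerns only unseen strings, so the bound can be informative even when the missing mass tends to zero. For a countable collection of languages, it says that a valid language which captures $90\%$ of the unseen mass leads to a success probability of about $90\%$. The algorithm does not have to find that language. In fact it cannot estimate the $B_i$ in general, because a small positive sample does not distinguish a language from a sparse random subset of it.

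\subsection{Optimality}

Call the law of $Q(x)/P(x)$, for $x\sim P$, the \emph{profile} of $(P,Q)$. The profile determines $B(P,Q)$. It also determines the hallucination rate of $Q$, the identification error of its support, and every $f$-divergence and R\'enyi divergence. The next result shows that $B$ is the right answer for each profile separately.

\begin{theorem}[Informal, see Theorems~\ref{thm:benchmark} and~\ref{thm:rate}]
\label{thm:inf-lower}
Fix any pair $(P,Q)$. Suppose that $\cD$ has only small atoms, and that $(\cD,Q_i)$ has the profile of $(P,Q)$ for one of $k$ references. The minimax generation error lies between $B(P,Q)-1/k$ and $B(P,Q)+O(\sqrt{\log(kn)/n})$. Moreover, both excess terms in Theorem~\ref{thm:inf-oracle} are necessary.
\end{theorem}

For example, if the collection contains a language with precision $p$ and recall $r$, the optimal guarantee on the success probability is $pr$. If it contains a model at total variation distance $\alpha$, the optimal guarantee on the error is $2\alpha-\alpha^2$; the lower bound is the case $p=r=1-\alpha$. The hallucination rate of a reference, which is $1-p$ here, is not an achievable benchmark.

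\subsection{A benchmark that does not move with the sample}

It remains to address the dependence on $S$. It matters when $\cD$ and $Q$ are fixed and $n$ grows, because invalid strings are never removed from $Q\bs S$ and eventually dominate it. The remedy is to condition on tails of the universe. Let $U_{>t}=\{u_s:s>t\}$, let $\cD_{>t}$ and $Q_{>t}$ be the distributions conditioned on this set, and put
\[
B_{\rm tail}(\cD,Q):=\inf_{\theta\in[0,\infty]}\ \limsup_{t\to\infty}B_\theta(\cD_{>t},Q_{>t}).
\]
We call $\cD$ \emph{long-tailed} if its support is infinite and $\cD(U_{>t+1})/\cD(U_{>t})\to1$. With strings ordered by length, this holds for instance if lengths are geometric and the largest conditional probability of a string given its length tends to zero.

\begin{theorem}[Informal, see Theorem~\ref{thm:tail}]
For every countable collection, some algorithm has limiting error at most $\inf_iB_{\rm tail}(\cD,Q_i)$ on every long-tailed $\cD$.
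\end{theorem}

These results complement the exponential rate of \citet{hp}, which is asymptotically stronger when its hypotheses hold.

\section{Achieving the benchmark}
\label{sec:upper}

Write $\fail(S)$ for the probability, over the coins of the algorithm, that its output is outside $\supp(\cD)\setminus S$. Then $\generr=\E[\fail(S)]$. Let $h_i:=Q_i(U\setminus\supp(\cD))$. If $\cD\bs S$ or $Q_i\bs S$ is undefined, set $B_i=1$.

\subsection{Oracle inequality for every distribution}

Let $\lambda_t=n\cD(u_t)$, and let $\nu_t$ be the number of occurrences of $u_t$ in $S$. For a Poisson count with mean $\lambda_t$, the odds of one occurrence against none are exactly $\lambda_t$. This identity underlies the estimator of \citet{good}. \citet{kv} use that estimator to bound hallucination from below, and \citet{fkrtt} study it on regions chosen from the data. We use the identity to decide where to generate.

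Algorithm~\ref{alg:gen} walks through the universe. Before it looks at $\nu_t$, it announces a forecast $w_t$ of these odds. At the end it draws an unseen string with probability proportional to its forecast. Forecasts are chosen by \emph{defensive forecasting} \citep{vts}: a pool of gamblers bets against them, and $w_t$ is set so that the bets cancel. This yields a guarantee in the spirit of multiaccuracy \citep{hkrr}.

The bets are specific to our problem. For $q\in[0,\infty]$ and $w\ge0$, let
\[
g(q,w):=(1-q/w)_+,\qquad\text{with $g(0,w)=1$ for all $w$, and $g(q,0)=0$ for $q>0$.}
\]
This is continuous and nondecreasing in $w$. Define the scales $\vartheta_1=\infty$ and $\vartheta_a=(1+1/n)^{a-2}$ for $a\ge2$, and let $\mu(i)=1/(i(i+1))$. A gambler $j$ has a test $f_j$, a step size $\gamma_j$ and an initial wealth $\pi_j$. There are two kinds:
\begin{align*}
f_j(x,w)&=g(\vartheta_aQ_i(x),w), & \gamma_j&=2^{-b}, & \pi_j&=\tfrac12\mu(i)\mu(a)\mu(b) &&(i,a,b\ge1),\\
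f_j(x,w)&=-1, & \gamma_j&=2^{-b}, & \pi_j&=\tfrac12\mu(b) &&(b\ge1).
\end{align*}
The first kind bets that forecasts above a scaled reference are too large. The second kind bets that all forecasts are too small. The total initial wealth is at most $1$.

\begin{algorithm}[ht]
\caption{Generation from forecasts of singletons}
\label{alg:gen}
\begin{algorithmic}[1]
\Require A sample $S$ of size $n$, a collection $\cQ$, a cap $\kappa\ge1$
\State Set $Z_j\gets\pi_j$ and $\eta_j\gets\gamma_j/(4\kappa)$ for all $j$, and $\tau\gets\max\{t:u_t\in S\}$
\For{$t=1,\dots,\tau$}
\State Let $H_t(w)=\sum_jZ_j\eta_jf_j(u_t,w)$
\State Let $w_t$ be the least $w\in[0,\kappa]$ with $H_t(w)\ge0$, or $\kappa$ if there is none
\State Set $\xi_t\gets w_t\ind\{\nu_t=0\}-\ind\{\nu_t=1\}$
\State Set $Z_j\gets Z_j\big(1+\eta_jf_j(u_t,w_t)\xi_t\big)$ for all $j$
\EndFor
\State Let $V=\{t\le\tau:\nu_t=0\}$
\State \Return $u_t$, for $t\in V$ drawn with probability proportional to $w_t$ (any string if $\sum_{t\in V}w_t=0$)
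\end{algorithmic}
\end{algorithm}

Every update factor lies in $[7/8,9/8]$. Hence wealth stays positive and summable, and $H_t$ is continuous.

\begin{theorem}[Oracle Inequality for Agnostic Generation]
\label{thm:oracle}
There is an absolute constant $C$ with the following property. Let $\cQ$ be countable, $\cD$ arbitrary, $n\ge2$, $\delta\in(0,1/2]$ and $\kappa\ge1$. Let $\zeta$ be the probability that some string with $n\cD(x)>\kappa$ occurs at most once in $S$. With probability at least $1-\delta-\zeta$, Algorithm~\ref{alg:gen} satisfies, for all $i$ simultaneously,
\[
\fail(S)\le B_i+C\big(\sqrt{B_i\Delta_i}+\Delta_i\big),
\qquad
\Delta_i=\frac{\kappa}{m}\left(\ln\frac{in}{\delta}+\ln\ln\Big(e+\frac1{h_i}\Big)\right).
\]
The $\ln\ln$ term is omitted if $h_i=0$. For $\kappa=2\ln(2n/\delta)$ we have $\zeta\le\delta$ for every $\cD$. For $\kappa=1$ we have $\zeta=0$ whenever all atoms of $\cD$ are at most $1/n$.
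\end{theorem}

We sketch the argument and give the proof in Appendix~\ref{app:upper}. Its central step is the pointwise inequality
\[
w\,\ind\{\lambda=0\}\ \le\ g(q,w)(w-\lambda)+q\,\ind\{\lambda=0\}+\big(\sqrt\lambda-\sqrt q\big)_+^2 .
\]
Take $q$ to be a scaled reference and sum over the unseen strings. The left side becomes the weight on invalid strings, which we cannot observe. The last two terms become $mB_i$ at the best scale. The remaining term is small, since otherwise a gambler of the first kind would become rich. Gamblers of the second kind ensure that the total weight is at least about $m$.

\subsection{Fixed benchmark for long-tailed distributions}

\begin{theorem}[Sample-Independent Benchmark]
\label{thm:tail}
Let $\cQ$ be a countable collection of distributions with infinite supports. There is an algorithm $\cA$ such that, for every long-tailed $\cD$,
\[
\limsup_{n\to\infty}\generr(\cA,\cD,n)\le\inf_iB_{\rm tail}(\cD,Q_i).
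\]
In particular, if $L=\supp(Q_i)$ has only finitely many strings outside $\supp(\cD)$, the limiting error is at most $\limsup_t\loss_{\cD_{>t}}(L)$.
\end{theorem}

The algorithm looks for a far tail of the universe that holds many sample points and no repetitions, and runs Algorithm~\ref{alg:gen} there. The absence of repetitions certifies that almost all of the mass of this tail is unseen. The proof is in Appendix~\ref{app:upper}.

\section{Lower bounds}
\label{sec:lower}

\subsection{Tightness of the benchmark}

Fix $(P,Q)$ and $n$. Say that $\cD$ \emph{matches} a collection $\cQ$ if all atoms of $\cD$ are at most $n^{-2}$ and $(\cD,Q')$ has the profile of $(P,Q)$ for some $Q'\in\cQ$.

\begin{theorem}[Optimal Error at Every Profile]
\label{thm:benchmark}
Let $(P,Q)$ be any pair of distributions, $k\ge1$ and $n\ge2$.
\begin{enumerate}
\item[(a)] For every collection of at most $k$ references and every matching $\cD$, Algorithm~\ref{alg:gen} with $\kappa=1$ has error at most $B(P,Q)+C'\sqrt{\ln(kn)/n}$. Here $C'$ depends only on $Q(U\setminus\supp(P))$.
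\item[(b)] For every $\eps>0$ there is a collection of at most $k$ references such that every algorithm $\cA$ has $\generr(\cA,\cD,n)\ge B(P,Q)-1/k-\eps$ for some matching $\cD$.
\item[(c)] If $P$ has finite support, there are a countable collection and sample sizes $n_1<n_2<\cdots$ such that every algorithm $\cA$ has a fixed $\cD$ with
\[
\limsup_{j\to\infty}\generr(\cA,\cD,n_j)\ge B(P,Q)-1/k.
\]
Moreover, for each $j$ there is a reference $Q'$ such that, with probability $1-o(1)$ over $S\sim\cD^{n_j}$, the pair $(\cD\bs S,Q'\bs S)$ is within total variation $o(1)$ of a pair with the profile of $(P,Q)$.
\end{enumerate}
\end{theorem}

The algorithm in (a) does not know the profile, while the algorithms in (b) and (c) may know it. For the lower bound we divide the universe into large cells and hide a random valid subset in each, a device familiar from density estimation \citep{cdss}. The sample reveals the mass of a cell, but not which fraction of it is valid. The scale $\theta$ in \eqref{eq:B} tells us how to choose these fractions. We then shift them cyclically among the $k$ references, so that every cell is bad on average.

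\subsection{Tightness of the rate}

\begin{theorem}[Optimal Excess Error]
\label{thm:rate}
There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $n$ be sufficiently large, $k\ge n^{26}$, $\ln k\le m_0\le n/2$ and $\beta\in[0,1/2]$. There are $\beta'\le\beta$ and a collection of at most $k$ references such that every algorithm $\cA$ has a distribution $\cD$ with
\[
\generr(\cA,\cD,n)\ge\beta'+c\left(\sqrt{\frac{\beta\ln k}{m_0}}+\frac{\ln k}{m_0}\right).
\]
For this $\cD$, some $i$ has $h_i=0$, and with probability at least $1-2^{-n}$ we have $B_i\le\beta'+n^{-3}$ and $m_0-1\le m\le m_0$. One atom of $\cD$ is at least $1/2$, and the others are at most $1/n$.
\item[(b)] For infinitely many $n$ there is a collection of at most $k=k(n)$ references such that every algorithm has error at least $1/2-o(1)$ on some $\cD$ with the following property. With probability $1-o(1)$, some $i$ has $h_i=B_i=0$, and $\ln(kn)/m=O(1/\ln n)$.
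\end{enumerate}
\end{theorem}

On the instances of (a), Theorem~\ref{thm:oracle} applies with $\kappa=1$, $\delta=1/n$ and $\zeta\le(n+1)2^{-n}$. The upper and lower bounds on the excess error then agree up to a constant factor. Part (b) shows that the factor $\kappa\asymp\ln n$ cannot be removed from a bound that covers all distributions. The proofs of both theorems are in Appendix~\ref{app:lower}.

\section*{Conclusion}

We identified the score that an agnostic generator can compete with, gave an algorithm that does so for every distribution, and showed that the score is optimal at every profile. Some questions remain. Our algorithm scans the universe and is not efficient. We do not know whether the $\ln\ln(1/h_i)$ term is needed. Finally, our lower bounds concern $B$; we make no claim that $B_{\rm tail}$ is the best asymptotic benchmark.

\appendix

\section{Proofs for Section~\ref{sec:upper}}
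\label{app:upper}

We use the inequality of \citet{ville}: a nonnegative supermartingale with initial value at most $1$ ever reaches $\Gamma$ with probability at most $1/\Gamma$. The first lemma says that, on the unseen strings, no test separates the forecasts $w_t$ from the true values $\lambda_t$.

\begin{lemma}
\label{lem:cal}
With probability at least $1-\zeta-\delta/2$, every gambler $j$ satisfies
\[
\sum_{t\in V}\Big[f_{jt}(w_t-\lambda_t)-\gamma_jf_{jt}^2(w_t+\lambda_t)\Big]\le\frac{8\kappa}{\gamma_j}\ln\frac{4e\sqrt n}{\delta\pi_j},
\qquad\text{where }f_{jt}:=f_j(u_t,w_t).
\]
\end{lemma}

\begin{proof}
Call $t$ \emph{heavy} if $\lambda_t>\kappa$, and \emph{light} otherwise. Consider a modified scan that runs over all $t\ge1$ and skips the update at heavy $t$. We first analyze it with independent counts $\nu_t\sim\mathrm{Poisson}(\lambda_t)$. Note that $H_t$ and $w_t$ depend only on $\nu_1,\dots,\nu_{t-1}$.

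At a light $t$, the total wealth $\sum_jZ_j$ changes by $H_t(w_t)\xi_t$. The conditional mean of this change is
\[
H_t(w_t)\,e^{-\lambda_t}(w_t-\lambda_t).
\]
By continuity of $H_t$, if $H_t(w_t)>0$ then $w_t=0\le\lambda_t$. If $H_t(w_t)<0$ then $w_t=\kappa\ge\lambda_t$. So the total wealth is a nonnegative supermartingale.

Give each gambler a second account $Z_j^*$, which also starts at $\pi_j$. At a light $t$, with $y=\eta_jf_{jt}$, multiply it by
\[
1-\frac{y}{1-y}\big(\lambda_t\ind\{\nu_t=0\}-\ind\{\nu_t=1\}\big).
\]
This factor is positive since $|y|\le1/(8\kappa)$, and its conditional mean is $1$. Hence $\sum_jZ_j^*$ is a nonnegative martingale. Let $\Gamma=4e\sqrt n/\delta$. By Ville's inequality, the probability that either total ever reaches $\Gamma$ is at most $2/\Gamma$.

Conditioned on $\sum_t\nu_t=n$, the Poisson counts have the law of the counts of $S$. The conditioning event has probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$. So under $S\sim\cD^n$, both totals stay below $\Gamma$ with probability at least $1-\delta/2$. Outside a further event of probability $\zeta$, every heavy $t$ has $\nu_t\ge2$ and hence $\xi_t=0$. Then the modified scan agrees with the algorithm up to time $\tau$, and all $t\in V$ are light.

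On these events, $\ln(Z_jZ_j^*/\pi_j^2)\le2\ln(\Gamma/\pi_j)$ at time $\tau$. We compute the contribution of each $t$ to the left side. If $\nu_t\ge2$, both factors are $1$. If $\nu_t=1$, they are $1-y$ and $1/(1-y)$, and they cancel. If $\nu_t=0$, we use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $w_t,\lambda_t\le\kappa$, to get
\begin{align*}
\ln(1+yw_t)+\ln\Big(1-\frac{y\lambda_t}{1-y}\Big)
&\ge y(w_t-\lambda_t)-y^2\Big(w_t^2+\frac{\lambda_t}{1-y}+\frac{\lambda_t^2}{(1-y)^2}\Big)\\
&\ge y(w_t-\lambda_t)-4\kappa y^2(w_t+\lambda_t).
\end{align*}
Sum over $t\in V$ and divide by $\eta_j=\gamma_j/(4\kappa)$.
\end{proof}

The second lemma is the pointwise inequality of the sketch, with room for the quadratic term.

\begin{lemma}
\label{lem:point}
Let $\gamma\in[0,1/4]$, $w,\lambda\ge0$, $q\in[0,\infty]$ and $g=g(q,w)$. Then
\[
(1-\gamma)\,w\,\ind\{\lambda=0\}\le g(w-\lambda)-\gamma g^2(w+\lambda)+\frac{q\,\ind\{\lambda=0\}+(\sqrt\lambda-\sqrt q)_+^2}{1-2\gamma}.
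\]
\end{lemma}

\begin{proof}
If $\lambda=0$, use $w\le gw+q$ and $g^2\le g$. So let $\lambda>0$; we must show that the right side is nonnegative. This is clear if $g=0$. If $g=1$, then $q=0$, and it follows from $1+\gamma\le1/(1-2\gamma)$.

If $0<g<1$, then $w=q/(1-g)$. The first two terms on the right sum to $\alpha q-\alpha'\lambda$, where
\[
\alpha=\frac{g(1-\gamma g)}{1-g},\qquad \alpha'=g(1+\gamma g),\qquad \alpha-\alpha'=\frac{g^2(1-2\gamma+\gamma g)}{1-g}>0.
\]
Put $d=(\sqrt\lambda-\sqrt q)_+$. Since $\sqrt\lambda\le\sqrt q+d$,
\[
\alpha'\lambda-\alpha q\le\max_{z\in\mathbb R}\big\{\alpha'(z+d)^2-\alpha z^2\big\}
=\frac{\alpha\alpha'}{\alpha-\alpha'}\,d^2
=\frac{1-\gamma^2g^2}{1-2\gamma+\gamma g}\,d^2\le\frac{d^2}{1-2\gamma}.\qedhere
\]
\end{proof}

We now prove the oracle inequality at each scale. For $M>0$ and $\theta\in[0,\infty]$, let
\[
\beta_{i,\theta}:=\frac1M\Big(\theta h_i+\sum_{x\notin S}\big(\sqrt{\cD(x)}-\sqrt{\theta Q_i(x)}\big)_+^2\Big),
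\qquad
\Delta_{i,\theta}:=\frac\kappa m\Big(\ln\frac{in}\delta+\ln\ln(e+\theta)\Big),
\]
where the $\ln\ln$ term is omitted for $\theta=\infty$. Adding back the terms with $x\in S$ shows that
\begin{equation}
\label{eq:uncond}
\beta_{i,\theta}\le B_\theta(\cD,Q_i)/M.
\end{equation}

\begin{lemma}
\label{lem:scale}
There is an absolute constant $C$ such that, with probability at least $1-\delta-\zeta$, either $M=0$ or
\[
\fail(S)\le\beta_{i,\theta}+C\big(\sqrt{\beta_{i,\theta}\Delta_{i,\theta}}+\Delta_{i,\theta}\big)\qquad\text{for all $i$ and $\theta$.}
\]
\end{lemma}

\begin{proof}
First, $\sum_{t>\tau}\lambda_t\le\ln(2/\delta)$ with probability at least $1-\delta/2$. To see this, let $t_0$ be the largest index with $\sum_{t\ge t_0}\lambda_t>\ln(2/\delta)$; if there is none, the claim is trivial. The claim can fail only if $S$ misses $\{u_t:t\ge t_0\}$, which has probability at most $\delta/2$. We work on this event and on the event of Lemma~\ref{lem:cal}. In particular,
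\begin{equation}
\label{eq:mass}
\sum_{t\in V}\lambda_t\ge m-\ln(2/\delta).
\end{equation}

Fix $i$ and $\theta$, and drop the subscripts. We may assume $\beta,\Delta\le1$. Note that $m\Delta\ge\ln(2/\delta)\ge1$, and so $\Delta\ge1/n$.

If $\theta=\infty$, take $a=1$. Otherwise take the least $a\ge2$ with $\vartheta_a\ge n\theta$. Then $a\le3+2n\ln(1+n\theta)$ and $\vartheta_a\le n\theta+\theta+1$. Put $q_t=\vartheta_aQ_i(u_t)$. Since $\theta h_i\le\beta\le1$, in both cases
\begin{equation}
\label{eq:cost}
\sum_{t\in V}\Big[q_t\ind\{\lambda_t=0\}+\big(\sqrt{\lambda_t}-\sqrt{q_t}\big)_+^2\Big]\le m\beta+2.
\end{equation}

Let $\gamma=2^{-b}$ be the largest power of two that is at most $\frac14\sqrt{\Delta/(\beta+\Delta)}$. Then $b=O(\ln n)$ and
\begin{equation}
\label{eq:tune}
\gamma\beta+\Delta/\gamma=O\big(\sqrt{\beta\Delta}+\Delta\big).
\end{equation}
Consider the gambler $(i,a,b)$ of the first kind and the gambler $b$ of the second kind. By the bounds on $a$ and $b$, the right side of Lemma~\ref{lem:cal} is $O(m\Delta/\gamma)$ for both.

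Let $T=\sum_{t\in V}w_t$ and $T_0=\sum_{t\in V}w_t\ind\{\lambda_t=0\}$. Sum Lemma~\ref{lem:point} over $V$, and apply \eqref{eq:cost} and the bound for the first gambler. Separately, combine \eqref{eq:mass} with the bound for the second gambler. This gives
\[
(1-\gamma)T_0\le\frac{m\beta+2}{1-2\gamma}+O\Big(\frac{m\Delta}\gamma\Big),
\qquad
(1+\gamma)T\ge(1-\gamma)\Big(m-\ln\frac2\delta\Big)-O\Big(\frac{m\Delta}\gamma\Big).
\]
Hence, for an absolute constant $C_1$,
\[
T_0/m\le(1+C_1\gamma)\beta+C_1\Delta/\gamma,
\qquad
T/m\ge1-2\gamma-C_1\Delta/\gamma.
\]
If $C_1\Delta/\gamma>1/4$, then by \eqref{eq:tune} the claimed bound exceeds $1$ once $C$ is large enough. Otherwise $2\gamma+C_1\Delta/\gamma\le3/4$, so $T>0$ and $m/T\le1+4(2\gamma+C_1\Delta/\gamma)$. Therefore $\fail(S)=T_0/T\le\beta+O(\gamma\beta+\Delta/\gamma)$, and \eqref{eq:tune} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
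If $M=0$ or $Q_i(U\setminus S)=0$, then $B_i=1$ and there is nothing to prove. Otherwise, since $S\subseteq\supp(\cD)$,
\[
\beta_{i,\theta}=B_{\theta'}(\cD\bs S,Q_i\bs S)\qquad\text{for }\theta'=\theta\,Q_i(U\setminus S)/M.
\]
So $\min_\theta\beta_{i,\theta}=B_i$. If $h_i=0$, the minimum is attained at $\theta=\infty$. If $h_i>0$, it is attained at some $\theta\le1/h_i$, because $\beta_{i,0}=1$ and $\beta_{i,\theta}\ge\theta h_i$. Apply Lemma~\ref{lem:scale} at this $\theta$.

It remains to bound $\zeta$. There are at most $n$ indices with $\lambda_t>\kappa$, and each satisfies
\[
\PP[\nu_t\le1]\le2\,\E[2^{-\nu_t}]=2\big(1-\cD(u_t)/2\big)^n\le2e^{-\kappa/2}.
\]
So $\zeta\le2ne^{-\kappa/2}$, which equals $\delta$ for $\kappa=2\ln(2n/\delta)$. If all atoms are at most $1/n$, there are no such indices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
For each $j\ge1$ with $4^j\le\sqrt n$, let $t_j$ be the largest index of a string among the first $\lceil n/4^j\rceil$ draws. Let $S_j$ be the subsequence of draws that lie in $U_{>t_j}$, and let $n_j$ be its length. Given $(t_j,n_j)$, the sequence $S_j$ is i.i.d.\ from $\cD_{>t_j}$.

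Call $j$ \emph{usable} if $n_j\ge2^j$ and $S_j$ has no repetitions. Let $J$ be the largest usable index. Run Algorithm~\ref{alg:gen} on $S_J$, with universe $U_{>t_J}$, references $(Q_i)_{>t_J}$ and cap $2\ln(2n_J^2)$. If no index is usable, output any string. A string of $U_{>t_J}$ that is new for $S_J$ is also new for $S$.

\emph{Step 1: a fixed $j$ is usable with probability at least $1-2^{-j}-o(1)$.} We first claim that, for fixed $r$, the $r$ draws of largest index are distinct with probability $1-o(1)$. Fix $A>0$, and let $t$ be the largest index with $n\cD(U_{>t})\ge A$. As $n\to\infty$ we have $t\to\infty$. Since $\cD$ is long-tailed, $n\cD(U_{>t})\to A$ and $\max_x\cD_{>t}(x)\to0$. So the number of draws in $U_{>t}$ converges in law to $\mathrm{Poisson}(A)$. The expected number of equal pairs among them is at most $(n\cD(U_{>t}))^2\max_x\cD_{>t}(x)\to0$. Letting $A\to\infty$ proves the claim.

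When the top $r+1$ draws are distinct, $n_j\ge r$ holds exactly when none of the top $r$ is among the first $\lceil n/4^j\rceil$ draws. By exchangeability, $\PP[n_j\ge r]\to(1-4^{-j})^r$. In particular $n_j$ is bounded in probability, so by the claim $S_j$ has no repetitions with probability $1-o(1)$. Also $\PP[n_j<2^j]\le2^{-j}+o(1)$.

\emph{Step 2: large usable indices behave well.} Let $S'$ be an i.i.d.\ sample of size $r$ from any distribution $P$. Then $\E[P(S')\ind\{S'\text{ has no repetitions}\}]$ is the probability that $r+1$ draws contain exactly one equal pair and that this pair involves the last draw. By exchangeability this is at most $2/(r+1)$. By Markov's inequality, the probability that $S'$ has no repetitions and $P(S')>r^{-1/2}$ is at most $2r^{-1/2}$.

Call $j$ \emph{bad} if it is usable and either $\cD_{>t_j}(S_j)>n_j^{-1/2}$ or the conclusion of Lemma~\ref{lem:scale} fails for $S_j$ with $\delta=1/n_j$. Conditioning on $(t_j,n_j)$ shows that $j$ is bad with probability at most $4\cdot2^{-j/2}$.

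\emph{Step 3: conclusion.} Fix $i$, $\theta$ and $j_0$. With probability $1-O(2^{-j_0/2})-o(1)$, we have $J\ge j_0$ and $J$ is not bad. In that case the run on $S_J$ has missing mass at least $1-2^{-j_0/2}$, and $\Delta_{i,\theta}=O_{i,\theta}(\ln^2(n_J)/n_J)$ with $n_J\ge2^{j_0}$. By Lemma~\ref{lem:scale} and \eqref{eq:uncond},
\[
\fail(S)\le B_\theta\big(\cD_{>t_J},(Q_i)_{>t_J}\big)+O_{i,\theta}\big(j_02^{-j_0/2}\big).
\]
Every $t_j$ is at least the largest index among the first $\lceil\sqrt n\rceil$ draws, which tends to infinity in probability. Take expectations, using $\fail(S)\le1$. Let $n\to\infty$ and then $j_0\to\infty$, and take the infimum over $i$ and $\theta$. The last sentence of the theorem is the case $\theta=\infty$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

Each construction below uses countably many strings, which we identify with distinct elements of $U$.

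\begin{proof}[Proof of Theorem~\ref{thm:benchmark}]
Let $R=Q(x)/P(x)$ for $x\sim P$, let $h=Q(U\setminus\supp(P))=1-\E R$, and write $B=B(P,Q)$. Then
\begin{equation}
\label{eq:profile}
B_\theta(P,Q)=\theta(1-\E R)+\E\big(1-\sqrt{\theta R}\big)_+^2,
\end{equation}
so $h$ and $B$ depend only on the profile.

\emph{Part (a).} A matching $\cD$ has $\zeta=0$ and $M\ge1-1/n$. By \eqref{eq:uncond}, the matching reference has $B_i\le B/M\le B+2/n$. Apply Theorem~\ref{thm:oracle} with $\delta=1/n$ and take expectations.

\emph{Part (b): the valid fractions.} We first find a nondecreasing $s:[0,\infty)\to[0,1]$ that vanishes exactly at $0$ and satisfies, with $0/0=0$,
\begin{equation}
\label{eq:s}
\E[R/s(R)]\le1,\qquad \E[s(R)]\le1-B.
\end{equation}
If $h\in\{0,1\}$, then $s(r)=\ind\{r>0\}$ works. Otherwise let $s(r)=\min\{1,\sqrt{\theta r}\}$. The quantity $\E[R/s(R)]=\E\max\{R,\sqrt{R/\theta}\}$ is continuous in $\theta\in(0,\infty)$. It tends to $\infty$ as $\theta\to0$ and to $1-h$ as $\theta\to\infty$. Choose $\theta$ so that it equals $1$. Then \eqref{eq:profile} gives
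\[
B\le B_\theta(P,Q)=\E\Big[\theta\Big(\frac R{s(R)}-R\Big)+\big(1-s(R)\big)^2\Big]=\E[1-s(R)],
\]
because $\theta R=s(R)^2$ wherever $s(R)<1$. This proves \eqref{eq:s}.

\emph{The cells.} Let $\phi:[0,1)\to[0,\infty)$ be a nondecreasing quantile function of $R$, and let $Y$ be uniform on $[0,1)$. Consider the random vector $\big(\phi((Y+a/k)\bmod1)\big)_{a\in[k]}$. Each coordinate has the law of $R$, so the vector is discrete. Call its atoms $c=(c_1,\dots,c_k)$ \emph{cells}, and let $d_c$ be their probabilities. Exactly one of the $k$ shifted points lies in each interval $[(l-1)/k,l/k)$. The value of $s\circ\phi$ at that point is at most its average over the next interval, or at most $1$ if $l=k$. Hence every cell satisfies
\begin{equation}
\label{eq:cell}
\frac1k\sum_{a=1}^ks(c_a)\le\E[s(R)]+\frac1k\le1-B+\frac1k.
\end{equation}

\emph{The instance.} Fix an integer $N\ge n^2$. Give each cell $N^2$ strings, and add $N$ junk strings. Let
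\[
v_{c,a}=\max\{N,\lceil s(c_a)N^2\rceil\}.
\]
The reference $Q_a$ gives mass $d_cc_a/v_{c,a}$ to every string of cell $c$. By \eqref{eq:s} these masses sum to at most $1$, and the remainder is spread evenly over the junk strings.

To define $\cD$, draw $a$ uniformly from $[k]$. Independently in each cell $c$, draw a uniformly random subset of size $v_{c,a}$ and spread mass $d_c$ evenly over it. On this subset $Q_a/\cD=c_a$, so $(\cD,Q_a)$ has the profile of $(P,Q)$. All atoms of $\cD$ and $Q_a$ are at most $1/N$. Thus $\cD$ matches the collection.

\emph{The error.} Modify the sampling so that each draw picks a cell with probability $d_c$, and then picks a valid string of that cell without replacement. This can be coupled with i.i.d.\ sampling so that the two differ with probability at most $n^2/N$. In the modified experiment, after averaging over the subsets, the strings are drawn uniformly without replacement from their cells. So $S$ is independent of $a$.

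Given $a$ and $S$, an unseen string in a cell $c$ that received $n_c$ draws is valid with probability
\[
\frac{v_{c,a}-n_c}{N^2-n_c}\le\frac{v_{c,a}}{N^2}\le s(c_a)+\frac1N.
\]
Strings outside the cells are never valid. By \eqref{eq:cell}, the error of any algorithm under i.i.d.\ sampling, averaged over $\cD$, is at least $B-1/k-(n^2+1)/N$. Take $N$ large.

\emph{Part (c).} Now there are finitely many cells, so the construction uses finitely many strings. Take disjoint copies of it, called blocks, with parameters $N_1,N_2,\dots$ and independent random distributions $\cD_1,\cD_2,\dots$. The collection consists of the references of all blocks. Let $\cD=\sum_j\omega_j\cD_j$ with $\omega_j\propto1/j!$.

Given $N_1,\dots,N_{j-1}$, the nonzero atoms in the earlier blocks have a positive deterministic lower bound. Choose $n_j>n_{j-1}$ so large that a sample of size $n_j$ contains all valid strings of those blocks with probability at least $1-1/j$. Then set $N_j=jn_j^2$.

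At sample size $n_j$, an output in an earlier block succeeds with probability at most $1/j$. In the remaining blocks we sample without replacement, at a cost of $n_j^2/N_j=1/j$, and the argument of (b) applies to each of them. So the average error is at least $B-1/k-3/j$. The reverse Fatou lemma gives a realization of $\cD$ with the stated limit superior.

Finally, let $Q'$ be the reference that matches $\cD_j$. The sample has mass at most $n_j/N_j\le1/j$ under both $\cD_j$ and $Q'$, and $\sum_{l>j}\omega_l=O(\omega_j/j)$. So whenever the earlier blocks are exhausted, $(\cD\bs S,Q'\bs S)$ is within total variation $O(1/j)$ of $(\cD_j,Q')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Part (a): parameters.} Set
\[
\Delta=\frac{\ln k}{4m_0},\qquad A=\Big\lceil\frac1{\max\{\beta,\Delta\}}\Big\rceil,\qquad \eps=\min\{1,\sqrt{A\Delta}\},\qquad\beta'=\frac{1-\eps}A,\qquad N=n^4.
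\]
Then $1/n\le\Delta\le1/4$ and $2\le A\le n$. If $\beta\ge\Delta$, then $\beta'\le1/A\le\beta$. If $\beta<\Delta$, then $\eps=1$ and $\beta'=0$. Since $1/A\ge\max\{\beta,\Delta\}/2$,
\[
\frac1A-\beta'=\frac\eps A\ge\frac12\sqrt{\Delta\max\{\beta,\Delta\}}.
\]
It therefore suffices to force error $1/A-O(n^{-2})$.

\emph{The instance.} The strings are $\star$ and the pairs $(y,z)\in[N^2]\times[A]$; we call $y$ the column. Draw independent uniformly random functions $\sigma_1,\dots,\sigma_k:[N^2]\to[A]$. Let $Q_a$ be uniform on $L_a=\{(y,z):z\ne\sigma_a(y)\}$.

To define $\cD$, draw $a\in[k]$ and an $N$-element set $Y\subseteq[N^2]$ uniformly. A draw from $\cD$ is $\star$ with probability $1-m_0/n$. Otherwise it is \emph{clean}, that is, uniform on $L_a$, with probability $1-\beta'$, and \emph{noisy}, that is, uniform on $\{(y,\sigma_a(y)):y\in Y\}$, with probability $\beta'$.

Thus $h_a=0$. Conditionally on not being $\star$, a draw equals any given string with probability at most $1/N$. With probability at least $1-2^{-n}$ we have $\star\in S$. Then $m_0(1-n^{-3})\le m\le m_0$ and $B_a\le\beta'/(1-n^{-3})\le\beta'+n^{-3}$, as required.

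\emph{The error.} Given the types of the draws (star, clean or noisy), condition on all sampled columns being distinct. This changes the experiment by at most $n^2/N=n^{-2}$ in total variation. Now the columns are uniform without replacement, and $Y$ is a uniform $N$-set containing the noisy columns. An unseen pair outside $L_a$ is therefore valid with conditional probability at most $1/N$. So, up to $O(n^{-2})$, an algorithm fails whenever its output is outside $L_a\setminus S$.

Let $\PP_0$ be the law of the same sample with all second coordinates replaced by independent uniform elements of $[A]$. It does not depend on $a$ or on the functions $\sigma_1,\dots,\sigma_k$. The likelihood ratio $G_a(S)$ of index $a$ with respect to $\PP_0$ is a product over the $n'$ sampled pairs $(y,z)$. The factor is $1-\eps$ if $z=\sigma_a(y)$, and $1+\eps/(A-1)$ otherwise. For fixed $\sigma_1,\dots,\sigma_k$, every algorithm has average error at least
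\begin{equation}
\label{eq:bayes}
\E_{S\sim\PP_0}\Big[\min_x\ \frac1k\sum_{a=1}^kG_a(S)\,\ind\{x\notin L_a\setminus S\}\Big]-O(n^{-2}).
\end{equation}

Fix $S$ and $x$, and regard the $k$ summands as i.i.d.\ functions of the $\sigma_a$. Their mean is $1/A$ if $x$ is a pair in an unsampled column. It is $(1+\eps/(A-1))/A$ if $x$ is an unseen pair in a sampled column, and $1$ in all other cases. Their second moment is at most
\[
\big(1+\eps^2/(A-1)\big)^{n'}\le(1+2\Delta)^{n'}.
\]
Since $n'$ is binomial with mean $m_0$, we have $\E(1+2\Delta)^{n'}\le e^{2\Delta m_0}=\sqrt k$. As $x$ varies there are at most $AN^2+1\le2n^9$ different averages. Bound their largest deviation from the mean by the square root of the sum of the squared deviations. Its expectation is then at most $\sqrt{2n^9/\sqrt k}\le\sqrt2\,n^{-2}$. So some choice of $\sigma_1,\dots,\sigma_k$ makes \eqref{eq:bayes} at least $1/A-O(n^{-2})$.

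\emph{Part (b).} Let $s$ be a large integer, $n=\lceil s^2\ln s\rceil$ and $k=\lceil e^{3s}\rceil$. Choose $k$ subsets of $[s^2+s]$ that together induce every possible subset on every set of $3s$ points. Independent uniformly random subsets have this property, except with probability at most $(s^2+s)^{3s}2^{3s}\exp(-k2^{-3s})=o(1)$. The references are the uniform distributions on the nonempty ones.

Let $\cD$ be uniform on a uniformly random $K\subseteq[s^2+s]$ of size $s^2$, and let $X=|K\setminus S|$. For every $K$ we have $\E X=(1+o(1))s$. The indicators of being unseen are negatively correlated, so $\mathrm{Var}(X)\le\E X$, and $X/s\to1$ in probability. Given $S$, the valid unseen strings form a uniform $X$-subset of the $X+s$ unseen points of $[s^2+s]$. So every algorithm has average error at least $1/2-o(1)$.

Whenever $1\le X\le2s$, some reference language $L$ has $L\setminus S=K\setminus S$. It lies inside $K$, and so it has $h_i=B_i=0$. Finally, with probability $1-o(1)$ we have $m=nX/s^2=(1+o(1))s\ln s$, while $\ln(kn)=O(s)$.
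\end{proof}

\end{document}
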